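\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Hm}{\mathcal{H}_L^m}
\newcommand{\Hex}{\mathcal{H}_{L,\mathrm{ex}}^m}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{Lower bounds for reduced conjugate gradient bases\\ built with a multigrid V-cycle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reduced conjugate gradient basis method of Li, Zikatanov and Zuo solves $(-\Delta)^su=f$ in the span of $m$ directions from one preconditioned conjugate gradient run. Its analysis takes an exact inverse as the preconditioner, while a multigrid cycle is recommended in practice. We prove that the analysis cannot be extended to the classical V-cycle with lexicographic Gauss--Seidel smoothing. Our setting is linear finite elements on uniformly refined meshes, in exact arithmetic. On the Kuhn triangulation of the cube, for every $f\in H_0^1$ outside a nowhere dense quadric, the error on fine meshes exceeds a positive constant independent of both $m$ and the mesh size. For an arbitrary coarse mesh in dimension $n=2,3$, refined to $N$ unknowns, white noise data need at least $cN/\log N$ directions to reach a certain fixed relative accuracy in the energy norm, with high probability. With the exact inverse, $O(N^{1/(n+1)})$ directions suffice. For sufficiently smooth Gaussian data with a power-law covariance, the V-cycle divides the algebraic order of convergence by at least $n+1$. These results hold for any fixed numbers of smoothing steps and of cycles per direction.
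\end{abstract}

\noindent\textbf{Key words.} Fractional PDE, reduced basis method, conjugate gradient method, multigrid, local Fourier analysis, lower bound

\section{Multigrid Reduced Bases: introduction and preliminaries}\label{sec:intro}
Fractional powers of elliptic operators model anomalous diffusion and are used to sample Gaussian random fields. We consider the model problem
\[
\A^su=f,\qquad 0<s<1,
\]
where $\A=-\Delta$ has Dirichlet conditions on a bounded Lipschitz polytope $\Omega\subset\mathbb{R}^n$, $n\in\{2,3\}$. Let $V_L$ be the linear finite element space after $L$ uniform refinements, let $N=\dim V_L$, and let $A_L:V_L\to V_L$ be the discrete Laplacian. For $f_L\in V_L$, the discrete solution is (cf.~\cite{BP15})
\begin{equation}\label{bal}
u_L=A_L^{-s}f_L=c_s\int_0^\infty t^{-s}(A_L+t)^{-1}f_L\,dt,\qquad c_s=\frac{\sin\pi s}{\pi}.
\end{equation}
A rational approximation $z^{-s}\approx\sum_ic_i/(z+t_i)$ replaces the integral by finitely many shifted systems.

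The Reduced Conjugate Gradient Basis Method (RCGBM) of \cite{LZZ23} runs the Preconditioned Conjugate Gradient method (PCG) on a single system $(A_L+d)v=f_L$, with $d\ge0$ and a preconditioner $B_L$. The first $m$ directions span
\begin{equation}\label{space}
\Hm=\spn\{B_Lf_L,\,T_LB_Lf_L,\ldots,T_L^{m-1}B_Lf_L\},\qquad T_L=B_L(A_L+d).
\end{equation}
All shifted systems are solved by the Galerkin method in $\Hm$, and the solutions are combined into $u_L^{\rm rbm}\in\Hm$. For $B_L=A_L^{-1}$ and $d>0$, the space is
\[
\Hex=\spn\{A_L^{-1}f_L,\ldots,A_L^{-m}f_L\}.
\]
The convergence theorem of \cite{LZZ23} concerns such exact inverses. On the basis of experiments, that paper proposes a multigrid cycle as a substitute, which would make a fractional problem about as cheap as one Poisson problem. We ask whether the theorem can be improved to cover this substitute.

\subsection{Exact and inexact shifted solves}
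With exact solves, reduced basis and rational Krylov methods for \eqref{bal} are well understood, see, e.g., \cite{MN19,BGZ,DH22}. The extension of the RCGBM to two-term parametric problems in \cite{LZZ24} is also analyzed with an exact inverse.

It is well known that general preconditioners destroy the shift invariance of Krylov spaces. This has led to methods that use several shifted inverses \cite{BKLSS} or restart on the unconverged systems \cite{Soo}. A related obstruction for subspace recycling is proved in \cite{SSX}. The loss of shift invariance invalidates a proof, but it does not bound the error from below. The space \eqref{space} might still approximate $u_L$ well for typical data, and one might expect it to fill $V_L$ eventually. Matrix--vector lower bounds such as \cite{DEM} do not decide this question, because they choose the matrix adversarially. We know of no earlier lower bound for the RCGBM with an actual multigrid cycle.

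\subsection{Lower bounds for the V-cycle}
Let $B_L$ consist of $k$ symmetric V-cycles for $A_L$, each with $\nu$ lexicographic Gauss--Seidel sweeps before and after the coarse correction. The integers $k,\nu\ge1$ are arbitrary but fixed, and arithmetic is exact. We bound the distance from $u_L$ to $\Hm$ in the energy norm. The bounds therefore apply to every way of extracting an approximation from the directions.
\begin{enumerate}
\item On the Kuhn triangulation of the cube, there is a nonzero quadratic form $\Q$ on $H_0^1(\Omega)$ with the following property. If $\Q(f)\ne0$, then on all fine meshes the error exceeds a positive constant for every $m$. Here $d$ is fixed or tends to infinity with $L$. The failure already occurs for a sum of two eigenfunctions (Theorem~\ref{thm:cube}).
\item On the same meshes and for fixed $d$, the worst relative error over smooth data has a positive lower bound independent of $k$. For $s=\frac12$ and $\nu=1$, this bound exceeds $1/200$ (Theorem~\ref{thm:cycles}).
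\item For any coarse mesh and any $d\ge0$, white noise needs $m\ge cN/\log N$ to reach a certain fixed relative accuracy. For Gaussian data with covariance $A_L^{-\beta}$, $\beta>1+n/2$, the error on fine meshes is at least $c(m\log m)^{-r/n}$, where $r=\beta+2s-1-n/2$. Both bounds hold with high probability (Theorem~\ref{thm:random}). With the exact inverse, $m=O(N^{1/(n+1)})$ suffices in the first case, and the root mean square error is $O(m^{-r(n+1)/n})$ in the second (Proposition~\ref{prop:exact}).
\end{enumerate}
The cube and sphere experiments of \cite{LZZ23} take a single eigenfunction as $f$. The continuous shifted solutions are then all parallel, so these tests are not exposed to the obstruction.

The three results have a common cause. The V-cycle couples waves of different frequencies, with a strength that does not decay as the frequencies or the number of levels grow. A polynomial in $T_L$ then has difficulty giving these waves the different weights that $A_L^{-s}$ requires. We establish the coupling by a version of Brandt's local Fourier analysis \cite{Bra94} with infinitely many levels.

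We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L_2$ inner product and norm. The space $H=H_0^1(\Omega)$ carries the inner product $a(x,y)=(\nabla x,\nabla y)$, the norm $\|\cdot\|_a$ and the distance $\dist_a$. Adjoints on $H$ refer to $a$. The $a$-orthogonal and $L_2$-orthogonal projections onto $V_\ell$ are $P_\ell$ and $Q_\ell$. Generic constants $c,C>0$ never depend on $L$ or $m$.

Section~\ref{sec:mg} analyzes the V-cycle. Section~\ref{sec:rb} treats the exact inverse and records the structure of $\Hm$. The lower bounds are proved in Section~\ref{sec:lower}, and Section~\ref{sec:con} lists what remains open. Two elementary estimates are placed in the appendix.

\section{Multigrid V-cycle}\label{sec:mg}
Start from any conforming simplicial mesh and refine it regularly in the sense of \cite{Bey}. This gives spaces $V_0\subset V_1\subset\cdots\subset H$. Put $h_\ell=2^{-\ell}$. Each coarse simplex has affine coordinates $\xi$ in which its refinements are the Kuhn triangulations of the lattices $h_\ell\mathbb{Z}^n$. Their edge vectors are $\pm h_\ell e$ with $0\neq e\in\{0,1\}^n$, and the planes $\xi_1\in h_\ell\mathbb{Z}$ are unions of faces.

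\emph{We assume throughout that, for at least one coarse simplex $\tau_0$, the interior vertices are numbered lexicographically in $\xi$ on every level.} On $\tau_0$, the form $a$ is $\int\alpha\nabla_\xi x\cdot\nabla_\xi y\,d\xi$ for a constant positive definite matrix $\alpha$.

\subsection{The cycle and its limit}
Let $\{\phi_i\}$ be the nodal basis of $V_\ell$. Let $\mathbb{D}$ be the diagonal of the stiffness matrix and $\mathbb{L}$ its lower triangular part, including the diagonal. A Gauss--Seidel sweep acts on an error $x\in H$ by $S_\ell x=x-z$, where the coefficient vector of $z\in V_\ell$ solves $\mathbb{L}\mathbf{z}=(a(x,\phi_i))_i$. The adjoint $S_\ell^*$ is the backward sweep, which uses $\mathbb{L}^\top$. For either sweep,
\begin{equation}\label{energy}
2a(x,z)=\|z\|_a^2+\mathbf{z}^\top\mathbb{D}\mathbf{z},\qquad
\|x\|_a^2-\|x-z\|_a^2=\mathbf{z}^\top\mathbb{D}\mathbf{z}\ge ch_\ell^{-2}\|z\|^2.
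\end{equation}
Thus sweeps are contractions. For $x\in C_c^\infty(\Omega)$ we have $a(x,z)\le\|\Delta x\|\|z\|$, and \eqref{energy} gives
\begin{equation}\label{fine}
\|x-S_\ell x\|_a+\|x-S_\ell^*x\|_a\le Ch_\ell\|\Delta x\|.
\end{equation}
Define
\[
F_L=(I-P_0)S_1^\nu\cdots S_L^\nu,\qquad E_L=F_L^*F_L,\qquad B_L=(I-E_L^k)A_L^{-1}.
\]
The restriction of $E_L$ to $V_L$ is the error operator of the symmetric V-cycle. Functions of $E_L$ always refer to this restriction.

We use the following standard facts. There is $\rho<1$, independent of $L$, with $0\le E_L\le\rho$ on $V_L$ \cite{BP93,XZ02}. The strengthened Cauchy--Schwarz inequality \cite{Xu92} gives
\begin{equation}\label{scs}
\Big\|\sum_\ell z_\ell\Big\|_a^2\le C\sum_\ell h_\ell^{-2}\|z_\ell\|^2,\qquad z_\ell\in V_\ell.
\end{equation}
The projections $Q_L$ are uniformly bounded on $H$ \cite{BX91}, so $Q_Lf\to f$ in $H$ for $f\in H$. Finally, Weyl's law, the min-max principle and the inverse inequality show that the eigenvalues of $A_L$ satisfy
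\begin{equation}\label{weyl}
c\,i^{2/n}\le\lambda_i\le CN^{2/n}.
\end{equation}

\begin{lemma}\label{lem:limit}
The operators $F_L$ and $F_L^*$ converge strongly on $H$. Hence $E_L\to E$ strongly, with $0\le E\le\rho$. If $x_L\in V_L$ and $x_L\to x$ in $H$, then
\[
g(E_L)x_L\to g(E)x,\qquad g(A_L^{-1})x_L\to g(\A^{-1})x\qquad\text{in }H,
\]
for $g$ continuous on $[0,\rho]$ and on $[0,\|\A^{-1}\|]$, respectively.
\end{lemma}
\begin{proof}
For $x\in C_c^\infty(\Omega)$, \eqref{fine} gives $\|F_Lx-F_{L-1}x\|_a\le Ch_L\|\Delta x\|$. The contractions $F_L$ therefore converge strongly.

For $x\in H$, the difference $z_\ell=F_{\ell-1}^*x-F_\ell^*x\in V_\ell$ is a sum of $\nu$ corrections. By \eqref{energy},
\[
h_\ell^{-2}\|z_\ell\|^2\le C\big(\|F_{\ell-1}^*x\|_a^2-\|F_\ell^*x\|_a^2\big).
\]
The right side is summable, so $F_\ell^*x$ is a Cauchy sequence by \eqref{scs}. The last assertion holds for polynomials $g$, because $A_L^{-1}x_L=P_L\A^{-1}x_L$. Uniform approximation extends it to continuous $g$.
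\end{proof}

\subsection{The periodic cycle}
Consider a function $p(\xi_1)$ on the infinite Kuhn mesh of size $\delta$. The hat functions centered on one plane $\xi_1=\text{const}$ sum to a one-dimensional hat function $\wh\phi(\xi_1)$. Integrating first in $\xi_2,\ldots,\xi_n$, we find for each of them that
\begin{equation}\label{oned}
a(p,\phi)=\alpha_{11}\delta^{n-1}\int p'\,\wh\phi\,'\,d\xi_1.
\end{equation}
On the nodal mode $e^{\ii\theta\xi_1/\delta}$, the stiffness matrix therefore has the symbol $2\alpha_{11}(1-\cos\theta)$, apart from a factor $\delta^{n-2}$ that we omit.

Write its diagonal entry as $2b\alpha_{11}$, where $b>0$, and its entry along the edge $e$ as $a_e$. Comparing coefficients in the symbol gives
\[
\sum_{e_1=1}a_e=-\alpha_{11},\qquad \sum_{e_1=0}a_e=(1-b)\alpha_{11}.
\]
The lexicographic order puts $\xi-\delta e$ before $\xi$, so $\mathbb{L}$ has the symbol $\alpha_{11}(b+1-e^{-\ii\theta})$. A sweep multiplies the mode by
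\begin{equation}\label{symbol}
\sigma(\theta)=\frac{b-1+e^{\ii\theta}}{b+1-e^{-\ii\theta}},\qquad
1-|\sigma(\theta)|^2=\frac{4b(1-\cos\theta)}{|b+1-e^{-\ii\theta}|^2}\le\frac{2\theta^2}{b}.
\end{equation}

Let $\wh H$ be the space of $1$-periodic $H^1$ functions of mean zero, with the inner product $\wh a(p,q)=\int_0^1p'q'$. It is the orthogonal sum of the planes
\[
\wh H_\kappa=\spn\{\cos2\pi\kappa t,\ \sin2\pi\kappa t\},\qquad\kappa\ge1.
\]
Let $\wh V_i\subset\wh H$ consist of the piecewise linear functions with nodes $2^{-i}\mathbb{Z}$. Define $\wh S_i$ to be the identity on $\wh V_i^\perp$ and the multiplier $\sigma$ on the nodal modes of $\wh V_i$. By \eqref{oned}, the function $z=p-\wh S_ip$ solves the sweep equation $\mathbb{L}\mathbf{z}=(a(p,\phi_l))_l$ on the infinite mesh of size $2^{-i}$. The same holds for $\wh S_i^*$ and $\mathbb{L}^\top$.

The estimates \eqref{energy}--\eqref{scs} hold for these sweeps, with norms taken over one period. The proof of Lemma~\ref{lem:limit} thus shows that $\wh F_i=\wh S_1^\nu\cdots\wh S_i^\nu$ and $\wh F_i^*$ converge strongly to limits $\wh F$ and $\wh F^*$. We set $\wh E=\wh F^*\wh F$. The next lemma shows that $\wh E$ couples two different frequencies.

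\begin{lemma}\label{lem:alias}
There are unit vectors $p_1\in\wh H_1$ and $p_2\in\wh H_3$ such that
\begin{equation}\label{gamma0}
\wh a(\wh Ep_1,p_2)\ge\gamma_0:=\frac{4}{3\pi^2}\big(1-|\sigma(\pi)|^{2\nu}\big)\prod_{i\ge1}\big|\sigma(\pi/2^i)\,\sigma(3\pi/2^i)\big|^\nu>0.
\end{equation}
\end{lemma}
\begin{proof}
Complexify $\wh H$ and use the orthonormal basis $e_\kappa=e^{2\pi\ii\kappa t}/(2\pi\ii\kappa)$, $\kappa\neq0$. Fix $l$ and put $U_i=\wh S_{i+1}^\nu\cdots\wh S_l^\nu$. Telescoping gives
\[
I-\wh F_l^*\wh F_l=\sum_{i=1}^lU_i^*\big(I-\wh S_i^{*\nu}\wh S_i^\nu\big)U_i.
\]
The $i$th term commutes with translation by $2^{-i}$. For $i\ge2$, the vectors $e_1$ and $e_3$ belong to different eigenvalues of that translation. Hence only the first term couples them.

The space $\wh V_1$ is spanned by a zigzag function $\zeta$ with $\zeta'=\pm1$, and $|\wh a(\zeta,e_\kappa)|=2/(\pi\kappa)$ for odd $\kappa>0$. The operator $I-\wh S_1^{*\nu}\wh S_1^\nu$ is $1-|\sigma(\pi)|^{2\nu}$ times the projection onto $\zeta$. On $\wh V_i$, the operator $\wh S_i^*$ multiplies the coefficient of $e_\kappa$ by $\overline{\sigma(2\pi\kappa/2^i)}$, and it maps $\wh V_i$ into $\wh V_i\subset\wh V_{i+1}$. Therefore
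\[
|\wh a(U_1^*\zeta,e_\kappa)|=\frac{2}{\pi\kappa}\prod_{i=2}^l|\sigma(2\pi\kappa/2^i)|^\nu,\qquad\kappa=1,3.
\]
Letting $l\to\infty$ gives $|\wh a(\wh Ee_1,e_3)|=\gamma_0$. The real block of $\wh E$ from $\wh H_1$ to $\wh H_3$ has the same norm as its complexification, which yields $p_1$ and $p_2$.

By \eqref{symbol}, $|\sigma(\pi)|<1$, the symbol has no zeros outside $\pi\mathbb{Z}$, and $1-|\sigma(\theta)|^2=O(\theta^2)$. Hence $\gamma_0>0$.
\end{proof}

\subsection{Wave packets}
We now transfer Lemma~\ref{lem:alias} to $\Omega$. Fix $\chi\in C_c^\infty((\frac14,\frac34)^n)$ with $\alpha_{11}\int\chi^2=1$. For integers $j$ and $K\ge16$, a \emph{cell} is a cube $\xi^0+Kh_j[0,1]^n\subset\tau_0$ with $\xi^0\in h_j\mathbb{Z}^n$. The \emph{packet} on this cell with profile $p\in\wh H$ is
\[
[p](\xi)=(Kh_j)^{-n/2}h_j\,\chi\Big(\frac{\xi-\xi^0}{Kh_j}\Big)\,p\Big(\frac{\xi_1}{h_j}\Big).
\]
By scaling, $\|[p]\|_a\le C\|p\|_{\wh a}$, and $a([p],[q])\to\wh a(p,q)$ as $K\to\infty$.

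We write $x\simeq y$ if $\|x-y\|_a\to0$ as $\min\{K,L-j\}\to\infty$, uniformly in $j$ and in the cell. We allow $L=\infty$, with $E_\infty=E$, $A_\infty=\A$ and $P_\infty=I$.

\begin{lemma}\label{lem:packet}
We have $0\le\wh E\le\rho$. For every $p\in\wh H$ and $g\in C[0,\rho]$,
\[
g(E_L)P_L[p]\simeq[g(\wh E)p].
\]
\end{lemma}
\begin{proof}
We treat three groups of levels separately.

\emph{Fine levels.} If $p$ is a trigonometric polynomial, then $|[p]|_{H^2}\le C_p/h_j$. By \eqref{fine}, all the sweeps of $F_L$, or of $F_L^*$, on levels above $j+i$ together move $[p]$ by at most $C_p2^{-i}$. Interpolation also gives $P_L[p]\simeq[p]$, and this extends to all $p\in\wh H$ by density.

\emph{Intermediate levels.} We claim that for fixed $i\ge1$ and $p\in\wh H$,
\begin{equation}\label{mid}
S_{j+i}[p]\simeq[\wh S_ip],\qquad S_{j+i}^*[p]\simeq[\wh S_i^*p].
\end{equation}
By density we may take $p$ Lipschitz. Rescale so that $h_j=1$ and $[p]=K^{-n/2}\chi_Kp$, where $|\nabla\chi_K|\le C/K$ and $|\nabla^2\chi_K|\le C/K^2$. Put $z=p-\wh S_ip$ and let $\tilde z$ be the nodal interpolant of $\chi_Kz$ on level $j+i$. Then $\|\tilde z-\chi_Kz\|_a\le CK^{n/2-1}$.

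At each vertex $\xi_l$, both $(\mathbb{L}\tilde{\mathbf{z}})_l$ and $a(\chi_Kp,\phi_l)$ equal $\chi_K(\xi_l)a(p,\phi_l)+O(1/K)$. Both vanish except at $O(K^n)$ vertices interior to $\tau_0$. Let $y$ be the difference between $\tilde z$ and the true correction of $\chi_Kp$. It follows that $|\mathbb{L}\mathbf{y}|\le CK^{n/2-1}$ in the Euclidean norm. Since $\|y\|_a^2+\mathbf{y}^\top\mathbb{D}\mathbf{y}=2\mathbf{y}^\top\mathbb{L}\mathbf{y}$, we obtain $\|y\|_a\le CK^{n/2-1}$, with $C$ depending on $i$ and $p$. The backward sweep is treated in the same way. This proves \eqref{mid}.

\emph{Coarse levels.} We claim that $P_j[p]\simeq0$. Keep the same scaling and again take $p$ Lipschitz. Given $z\in V_j$, subtract its mean over the cell, which does not change $a(\chi_Kp,z)$. Integration by parts gives
\[
a(\chi_Kp,z)=a(p,\chi_Kz)+\int p\,\big(2\alpha\nabla\chi_K\cdot\nabla z+z\,\nabla\cdot(\alpha\nabla\chi_K)\big).
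\]
By \eqref{oned} and periodicity, $p$ is $a$-orthogonal to the hat functions of level $j$ in the cell. In the first term we may therefore subtract the interpolant of $\chi_Kz$. The interpolation estimate and the Poincar\'e inequality on the cell yield
\[
|a(\chi_Kp,z)|\le CK^{n/2}\big(K^{-1}\|\nabla z\|+K^{-2}\|z\|\big)\le CK^{n/2-1}\|\nabla z\|,
\]
with norms taken over the cell. This proves the claim. Since $F_j$ and $F_j^*$ are contractions that fix $V_j^\perp$ pointwise, we get $F_j[p]\simeq[p]\simeq F_j^*[p]$.

\emph{Combining the levels.} For a trigonometric polynomial $p$, the three steps show that
\[
\limsup\|F_L[p]-[\wh F_ip]\|_a\le C_p2^{-i}\qquad\text{for every }i.
\]
Thus $F_L[p]\simeq[\wh Fp]$, and density extends this to all $p\in\wh H$.

For the adjoint, take $\varepsilon>0$ and a trigonometric polynomial $q$ within $\varepsilon$ of $\wh F^*p$. Choose $i$ so that $\|\wh F_i^*p-q\|_{\wh a}\le2\varepsilon$ and $C_q2^{-i}\le\varepsilon$. We have $F_{j+i}^*[p]\simeq[\wh F_i^*p]$. The remaining sweeps form a contraction that moves $[q]$ by at most $\varepsilon$. Hence $F_L^*[p]\simeq[\wh F^*p]$.

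It follows that $E_LP_L[p]\simeq[\wh Ep]$, which implies $\wh E\le\rho$. Iteration proves the lemma for polynomials $g$, and uniform approximation proves it for continuous $g$. The case $L=\infty$ follows from Lemma~\ref{lem:limit}.
\end{proof}

The operator $\wh X=(I-\wh E^k)^{-1}$ does not preserve $\wh H_1$. Otherwise $\wh E$, which is a continuous function of $\wh X$, would preserve it as well, contrary to Lemma~\ref{lem:alias}. Hence there are $\kappa_*\ge2$ and unit vectors such that
\begin{equation}\label{gamma}
q_1\in\wh H_1,\qquad q_2\in\wh H_{\kappa_*},\qquad\gamma:=\wh a(\wh Xq_1,q_2)>0.
\end{equation}

For $p\in\wh H_\kappa$, the plane wave $p(\xi_1/h_j)$ satisfies $-\Delta p=\mu_\kappa p$, where $\mu_\kappa=(2\pi\kappa|\nabla\xi_1|/h_j)^2$. For $0<\eta\le\frac14$, let $\Pi_\kappa$ be the spectral projection of $A_L$ onto the \emph{band} $|\lambda-\mu_\kappa|\le\eta\mu_\kappa$. The band for $\kappa=1$ is disjoint from all the others.

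\begin{lemma}\label{lem:band}
For fixed $\eta$ and $p\in\wh H_\kappa$, we have $\Pi_\kappa P_L[p]\simeq[p]$.
\end{lemma}
\begin{proof}
Write $\mu=\mu_\kappa$. Let $y$ be the interpolant of $[p]$ in $V_L$, or $y=[p]$ if $L=\infty$. Since $\|(\Delta+\mu)[p]\|\le C\mu^{1/2}/K$, interpolation estimates give
\[
|a(y,z)-\mu(y,z)|\le C(K^{-1}+2^{j-L})\big(\|z\|_a^2+\mu\|z\|^2\big)^{1/2},\qquad z\in V_L.
\]
Thus $\|(A_L+\mu)^{-1/2}(A_L-\mu)y\|\to0$. Outside the band, $\lambda\le C\eta^{-2}(\lambda-\mu)^2/(\lambda+\mu)$. Therefore $\Pi_\kappa y\simeq y\simeq[p]$, and the lemma follows.
\end{proof}

\section{Reduced Conjugate Gradient Bases}\label{sec:rb}
\subsection{The exact inverse}
We first record what the exact inverse achieves, as a point of comparison. Let $\psi_i$ be $L_2$-orthonormal eigenvectors of $A_L$, and let $g_i$ be independent standard normal variables. Our random data are
\begin{equation}\label{gauss}
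f_L=\sum_{i=1}^N\lambda_i^{-\beta/2}g_i\psi_i,\qquad r:=\beta+2s-1-\frac n2.
\end{equation}
The case $\beta=0$ is discrete white noise. The proof below is the classical deflation of outlying eigenvalues, cf.~\cite{AL86} and \cite[Chapter~7]{EHN}.

\begin{proposition}\label{prop:exact}
For every $\varepsilon>0$ and every $f_L$, we have $\dist_a(u_L,\Hex)\le\varepsilon\|u_L\|_a$ once $m\ge C_\varepsilon N^{1/(n+1)}$. For the data \eqref{gauss} with $r>0$,
\[
\big(\mathbb{E}\dist_a(u_L,\Hex)^2\big)^{1/2}\le Cm^{-r(n+1)/n}.
\]
\end{proposition}
\begin{proof}
Let $\Phi$ be a polynomial of degree at most $m$ with only positive zeros and $\Phi(0)=1$. For $t>0$ we have $\Phi(-1/t)\ge1$, and
\[
\frac1{\lambda+t}\Big(1-\frac{\Phi(1/\lambda)}{\Phi(-1/t)}\Big)\in\spn\{\lambda^{-1},\ldots,\lambda^{-m}\}.
\]
Substitution in \eqref{bal} gives $\dist_a(u_L,\Hex)\le\|\Phi(A_L^{-1})u_L\|_a$.

Fix an integer $q\ge1$ and suppose that $2q+1\le m<N$. Put $l=\lfloor m/(2q+1)\rfloor$, and define the polynomial $\Psi$ of degree $l$ by
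\[
\Psi(\sin^2\theta)=\frac{\sin(2l+1)\theta}{(2l+1)\sin\theta}.
\]
Its zeros lie in $(0,1)$, and $\Psi(x)^2\le\min\{1,1/(l^2x)\}$ on $(0,1]$. Taking $\Phi(x)=\Psi(\lambda_lx)^{2q}\prod_{i\le l}(1-\lambda_ix)$ and using \eqref{weyl}, we get
\[
\dist_a(u_L,\Hex)\le\big\|\min\{1,C_qA_L/\Lambda\}^qu_L\big\|_a,\qquad\Lambda=m^{2+2/n}.
\]
After enlarging $C_q$, this bound is trivial for the other values of $m$. The first claim follows from \eqref{weyl}. For the second, choose $q\ge r+n/2$. The mean square of the right side is then at most $C\sum_i\max\{i^{2/n},\Lambda\}^{-r-n/2}\le C\Lambda^{-r}$.
\end{proof}

\subsection{The multigrid basis}
With $v_L=(A_L+d)^{-1}f_L$, we have $B_Lf_L=T_Lv_L$. Thus
\begin{equation}\label{poly}
\Hm\subset\{q(T_L)v_L:\deg q\le m\}.
\end{equation}
The operator $T_L$ is self-adjoint in both of the inner products
\[
a_d(x,y)=a(x,y)+d(x,y),\qquad\langle x,y\rangle=(B_L^{-1}x,y)=a(X_Lx,y),
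\]
where $X_L=(I-E_L^k)^{-1}$. The norm $|\cdot|_*$ of the second does not depend on $d$, and
\begin{equation}\label{equiv}
\|x\|_a\le|x|_*\le(1-\rho)^{-1/2}\|x\|_a.
\end{equation}
The next lemma is the isotropy of Krylov spaces used by Mehrmann and Watkins \cite{MW01} for skew-Hamiltonian eigenvalue problems.

\begin{lemma}\label{lem:skew}
Suppose that $J$ is skew-symmetric in $L_2$ and commutes with $A_L$ and $B_L$. For every $m$ and every polynomial $q$, the vector $Jq(T_L)v_L$ is orthogonal to $\Hm$ in both inner products.
\end{lemma}
\begin{proof}
In both inner products, $J$ is skew-symmetric and commutes with the self-adjoint operator $T_L$. Hence $\tilde q(T_L)Jq(T_L)$ is skew-symmetric for any polynomial $\tilde q$, and its quadratic form vanishes at $v_L$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
\subsection{Stagnation on the cube}
In this subsection, $\Omega=(0,1)^3$ is divided into the six Kuhn tetrahedra around its main diagonal. The vertices of every level are numbered lexicographically, $\xi$ denotes the Cartesian coordinates, and $f_L=Q_Lf$. Define
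\[
(Rx)(\xi_1,\xi_2,\xi_3)=x(\xi_2,\xi_3,\xi_1),\qquad J=R-R^{-1}.
\]
The operator $R$ is orthogonal and $R^3=I$, so $J$ is skew-symmetric with norm $\sqrt3$. The rotation preserves every mesh. It also preserves $\mathbb{L}$, since $\xi$ precedes its neighbor $\xi+h_\ell e$ whatever the order of the axes. Hence $J$ commutes with $A_L$, $E_L$ and $B_L$, and with the limits $E$ and $X=(I-E^k)^{-1}$. Moreover, a packet $[p]$ and its images $R[p]$ and $R^2[p]$ are supported in three different tetrahedra.

The experiments in \cite{LZZ23} rescale $A_L$ by a bound for its largest eigenvalue. A fixed shift in those units is a shift of order $h_L^{-2}$ in ours, so the first theorem also covers growing shifts.

\begin{theorem}\label{thm:cube}
Fix $s\in(0,1)$ and $k,\nu\ge1$. Let $d\ge0$ be fixed, or let $d=d_L\to\infty$. There is a bounded quadratic form $\Q$ on $H$ with the following properties.
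\begin{enumerate}
\item[(a)] For every $f\in H\setminus\{0\}$,
\[
\liminf_{L\to\infty}\ \inf_{m\ge1}\ \dist_a(u_L,\Hm)\ge\frac{(1-\rho)|\Q(f)|}{2\|f\|_a}.
\]
\item[(b)] There is a sum $f$ of two eigenfunctions of $\A$ with $\Q(f)\ne0$. The set $\{\Q=0\}$ is closed and nowhere dense, and it is null for every Gaussian measure on $H$ with full support.
\item[(c)] If $\Q(f)\ne0$, there is $c_f>0$ such that for all large $L$ and all $m$,
\[
\|u_L-u_L^{\rm rbm}\|\ge c_f-\varepsilon_{\rm rat}\|f\|.
\]
Here $\varepsilon_{\rm rat}$ is the maximum error of the rational approximation on $[\lambda_1,\lambda_N]$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Put $G_L=(1+d)(A_L+d)^{-1}$, which is a contraction because $\lambda_1>1$. Let $G(\lambda)=(1+d)/(\lambda+d)$ for fixed $d$, and $G(\lambda)=1$ if $d_L\to\infty$. We claim that $G_Lf_L\to G(\A)f$ in $H$. For fixed $d$, this is Lemma~\ref{lem:limit}. For $d_L\to\infty$, it suffices to treat the dense set of $f=\A^{-1}\tilde f$ with $\tilde f\in H$. Then $f_L-A_L^{-1}Q_L\tilde f\to0$, and $(I-G_L)A_L^{-1}$ has norm at most $1/d_L$. This proves the claim.

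Define
\[
\Q(f)=a\big(X\A^{-s}f,\,JG(\A)f\big).
\]
For $y\in\Hm$, Lemma~\ref{lem:skew} and \eqref{equiv} give
\[
|\langle u_L,JG_Lf_L\rangle|=|\langle u_L-y,JG_Lf_L\rangle|\le\frac{2}{1-\rho}\|u_L-y\|_a\|f_L\|_a.
\]
The left side does not depend on $m$ and tends to $|\Q(f)|$ by Lemma~\ref{lem:limit}.

(b) Take $L=\infty$, $\eta=\frac14$ and the profiles \eqref{gamma}. Put $y_1=\Pi_1[q_1]$ and $y_2=\Pi_{\kappa_*}[q_2]$. Since $JR=R^2-I$, Lemmas~\ref{lem:packet} and \ref{lem:band} show that
\[
a(Xy_1,JRy_2)=a\big([\wh Xq_1],R^2[q_2]-[q_2]\big)+o(1)\to-\gamma\qquad\text{as }K\to\infty.
\]
The cell must fit inside $\tau_0$, so $j\to\infty$ as well. The functions $y_1$ and $Ry_2$ are finite sums of eigenfunctions from two disjoint bands. Hence there are eigenfunctions $\psi,\psi'$, with arbitrarily large eigenvalues $\lambda<\lambda'$, such that $a(X\psi,J\psi')\ne0$. As $XJ$ is skew-symmetric,
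\[
\Q(\psi+\psi')=\big(\lambda^{-s}G(\lambda')-(\lambda')^{-s}G(\lambda)\big)\,a(X\psi,J\psi').
\]
This is nonzero, because $\lambda^{-s}/G(\lambda)$ is strictly monotone for large $\lambda$.

If $\Q(x)\ne0$, then $\Q$ has at most two zeros on each line parallel to $x$. The zero set is therefore nowhere dense. A Gaussian measure with full support has a dense Cameron--Martin space, so we may choose $x$ in that space. The conditional laws on the lines then have densities, and the zero set is null.

(c) Let $\tilde A$ be the Galerkin restriction of $A_L$ to $\Hm$, and let $\tilde f$ be the $L_2$ projection of $f$ onto $\Hm$. Put $\tilde u=\tilde A^{-s}\tilde f$. The spectrum of $\tilde A$ lies in $[\lambda_1,\lambda_N]$, so $\|u_L^{\rm rbm}-\tilde u\|\le\varepsilon_{\rm rat}\|f\|$.

The Galerkin error $e_t$ for the shift $t$ satisfies $(f,e_t)=\|e_t\|_a^2+t\|e_t\|^2$. By \eqref{bal},
\[
\|f\|\,\|u_L-\tilde u\|\ge(f,u_L-\tilde u)\ge c_s\int_0^\infty t^{-s}\inf_{m\ge1}\dist_a\big((A_L+t)^{-1}f_L,\Hm\big)^2\,dt.
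\]
The proof of (a) applies to $(A_L+t)^{-1}f_L$, with $\Q$ replaced by $\Q_t(f)=a(X(\A+t)^{-1}f,JG(\A)f)$. Since $c_s\int_0^\infty t^{-s}\Q_t(f)\,dt=\Q(f)\ne0$, we have $\Q_t(f)\ne0$ on a set of positive measure. By Fatou's lemma, the last displayed integral has a positive lower limit as $L\to\infty$.
\end{proof}

For the two-term $f$ in (b), Lemma~\ref{lem:limit} shows that the distance from $u_L$ to $\Hex$ tends to zero already for $m=2$. On the other hand, $\Q$ vanishes on every eigenspace of $\A$, and in particular on the cube data tested in \cite{LZZ23}.

One may try to repair the method by applying more cycles. For a fixed shift, this cannot make the relative error uniformly small.

\begin{theorem}\label{thm:cycles}
Fix $s\in(0,1)$ and $\nu\ge1$. Put $\omega=9^{1-s}$, and let
\[
0<c_0<2\gamma_0\,\frac{\omega-1}{\omega+1},
\]
with $\gamma_0$ from \eqref{gamma0}. For every $k\ge1$ and every fixed $d\ge0$, there is a finite sum $f$ of eigenfunctions of $\A$ such that
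\[
\dist_a(u_L,\Hm)\ge c_0\|u_L\|_a\qquad\text{for all large $L$ and all $m$.}
\]
For $s=\frac12$ and $\nu=1$, one may take $c_0=0.0053$.
\end{theorem}
\begin{proof}
Take $L=\infty$ and the profiles of Lemma~\ref{lem:alias}. Let $K\to\infty$, and let $\eta\to0$ so slowly that Lemma~\ref{lem:band} still holds for $y_1=\Pi_1[p_1]$ and $y_2=\Pi_3[p_2]$. Put
\[
z_1=\frac{J^2y_1}{\sqrt6},\qquad z_2=\frac{Jy_2}{\sqrt2},\qquad v=\sqrt\omega\,z_1+z_2.
\]
Since $J^2=R+R^2-2I$, the orthogonal vectors $z_1$ and $z_2$ have energy norms tending to one.

Let $w(\lambda)=(\lambda+d)\lambda^{-s}$ and $f=(\A+d)v/w(\mu_1)$. As $d$ is fixed and $\mu_1\to\infty$, the solution $u=\A^{-s}f$ satisfies $u=\sqrt\omega\,z_1+\omega z_2+o(1)$ in $H$. The operator $Y=J(E-\frac12I)$ is skew-symmetric with norm at most $\sqrt3/2$. By Lemma~\ref{lem:packet},
\[
a(z_1,Yz_2)=\frac{1}{\sqrt{12}}\,a\big(J^2y_1,J^2(E-\tfrac12I)y_2\big)\to\sqrt3\;\wh a(\wh Ep_1,p_2)\ge\sqrt3\,\gamma_0.
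\]
Consequently, up to terms $o(1)$,
\begin{equation}\label{three}
|a(u,Yv)|\ge\sqrt{3\omega}\,(\omega-1)\gamma_0,\qquad\|u\|_a=\sqrt{\omega(\omega+1)},\qquad\|Yv\|_a\le\tfrac12\sqrt{3(\omega+1)}.
\end{equation}

Given $\varepsilon>0$, choose a polynomial $q$ with $|q(1-t^k)-(t-\frac12)|\le\varepsilon$ on $[0,1]$. By Lemma~\ref{lem:skew} for $a_d$, the vector $x_L=(I+dA_L^{-1})Jq(T_L)v_L$ is $a$-orthogonal to every $\Hm$. For each fixed $f$, Lemma~\ref{lem:limit} gives
\[
x_L\to x=(I+d\A^{-1})Jq(T)v,\qquad T=(I-E^k)(I+d\A^{-1}).
\]
The operator applied to $v$ here differs from $Jq(I-E^k)$ by a compact operator. As $K\to\infty$, we have $v\rightharpoonup0$ in $H$, because $v$ is bounded in $H$ and $\|v\|\to0$. Hence $\|x-Yv\|_a\le C\varepsilon+o(1)$. By \eqref{three},
\[
\liminf_{L\to\infty}\ \inf_m\frac{\dist_a(u_L,\Hm)}{\|u_L\|_a}\ge\frac{|a(u,x)|}{\|u\|_a\|x\|_a}\ge2\gamma_0\frac{\omega-1}{\omega+1}-C\varepsilon-o(1).
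\]
Choose $\varepsilon$ small and then $K$ large. For $s=\frac12$ the leading term equals $\gamma_0$, which is estimated in the appendix.
\end{proof}

\subsection{Random data on general meshes}
We return to an arbitrary coarse mesh, under the standing assumption of Section~\ref{sec:mg}. Without symmetry, $\Hm$ may eventually fill $V_L$. However, the coupling \eqref{gamma} occurs in many disjoint cells, and a polynomial of low degree has too few coefficients to compensate for all of them. The following counting lemma, proved in the appendix, allows us to handle polynomials with arbitrarily large coefficients.

\begin{lemma}\label{lem:net}
Let $\varrho$ be a finitely supported probability measure on $\mathbb{R}$, let $m\ge1$, and let $0<\varepsilon\le\frac12$. There is a family of at most $(m/\varepsilon)^{Cm}$ pairs $(\G,\vartheta)$, with $C$ absolute, with the following properties. Each $\G$ is a Borel set with $\varrho(\mathbb{R}\setminus\G)\le\varepsilon$, and each $\vartheta$ is a continuous real function. For every real polynomial $q$ of degree at most $m$, some pair satisfies $|\arctan q-\vartheta|\le\varepsilon$ on $\G$.
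\end{lemma}

\begin{theorem}\label{thm:random}
Let $f_L$ be given by \eqref{gauss}, and let $d\ge0$ be deterministic, possibly depending on $L$. The following statements hold with constants that depend only on the coarse mesh and on $s$, $\beta$, $k$ and $\nu$.
\begin{enumerate}
\item[(a)] Let $\beta=0$ and $N\ge C$. With probability at least $1-e^{-cN}$,
\[
\dist_a(u_L,\Hm)\ge c\,\big(\mathbb{E}\|u_L\|_a^2\big)^{1/2}\qquad\text{for all }m\le\frac{cN}{\log N}.
\]
\item[(b)] Let $\beta>1+n/2$, $m\ge C$ and $N\ge Cm\log m$. With probability at least $1-e^{-m}$,
\[
\dist_a(u_L,\Hm)\ge c\,(m\log m)^{-r/n}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We work at a large level $j\le L-i_0$. The constant $\eta$ is fixed in Step~2, and the constants $K$ and $i_0$ are chosen after it. In case (a) we take $j=L-i_0$. In case (b), $j$ is chosen at the end. We write $T=T_L$ and $v=v_L$.

\emph{Step 1: the packets.} Put $w(\lambda)=(\lambda+d)\lambda^{-s}$, $\mu=\mu_1$ and $W=w(A_L)/w(\mu)$, so that $u_L=w(\mu)Wv$. The ratio
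\[
\omega:=\frac{w(\kappa_*^2\mu)}{w(\mu)}=\kappa_*^{-2s}\,\frac{\kappa_*^2+d/\mu}{1+d/\mu}
\]
is a bounded, continuous and strictly decreasing function of $d/\mu\in[0,\infty]$. It equals one at a single interior point. Replacing $j$ by $j-1$ multiplies $d/\mu$ by four. After making this replacement if necessary, we may therefore assume $|\omega-1|\ge c$, uniformly in $d$.

Choose $M$ disjoint cells, with $M$ comparable to $2^{nj}$. In cell $i$, use the profiles \eqref{gamma} to define
\[
y_i=\Pi_1P_L[q_1],\qquad y_i'=\Pi_{\kappa_*}P_L[q_2].
\]
Packets in different cells are $a$-orthogonal. For large $K$ and $i_0$, Lemmas~\ref{lem:packet} and \ref{lem:band} thus give
\begin{equation}\label{bessel}
\langle y_i,y_i'\rangle\ge\frac\gamma2,\qquad\Big\|\sum_it_iy_i\Big\|_a^2\le2\sum_it_i^2,\qquad\Big\|\sum_it_iy_i'\Big\|_a^2\le2\sum_it_i^2
\end{equation}
for all real $t_i$. Since $|\lambda w'(\lambda)/w(\lambda)|\le1$, the operator $W$ is uniformly bounded on the two bands, and
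\begin{equation}\label{almost}
|Wy_i-y_i|_*+|Wy_i'-\omega y_i'|_*\le C\eta.
\end{equation}

\emph{Step 2: no function of $T$ fits both bands.} Let $\varrho$ be the probability measure proportional to $\G\mapsto\sum_i|1_\G(T)y_i|_*^2$. For a pair from Lemma~\ref{lem:net}, put
\[
Z=1_\G(T)\big(\cos\vartheta(T)\,W-\sin\vartheta(T)\big).
\]
The functions $\varphi_1=\cos\vartheta-\sin\vartheta$ and $\varphi_2=\omega\cos\vartheta-\sin\vartheta$ satisfy $\varphi_1^2+\varphi_2^2\ge c$, because $|\omega-1|\ge c$. So $b_l=\varphi_l/(\varphi_1^2+\varphi_2^2)$ is bounded for $l=1,2$, and $b_1\varphi_1+b_2\varphi_2=1$. Since $T$ is self-adjoint,
\[
\langle y_i,y_i'\rangle=\langle1_{\mathbb{R}\setminus\G}(T)y_i,y_i'\rangle+\langle(1_\G\varphi_1)(T)y_i,b_1(T)y_i'\rangle+\langle b_2(T)y_i,(1_\G\varphi_2)(T)y_i'\rangle.
\]
Together with \eqref{bessel} and \eqref{almost}, this gives
\[
\gamma/2\le C\big(|1_{\mathbb{R}\setminus\G}(T)y_i|_*+|Zy_i|_*+|Zy_i'|_*+\eta\big),
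\]
where $C$ does not depend on $\eta$. Fix $\eta$ with $C\eta\le\gamma/4$. Now square and sum over $i$. The first term contributes at most $C\varepsilon M$, so for small $\varepsilon$,
\begin{equation}\label{hs}
\sum_{i=1}^M\big(|Zy_i|_*^2+|Zy_i'|_*^2\big)\ge cM.
\end{equation}

\emph{Step 3: the probability for one pair.} In an $a$-orthonormal eigenbasis of $A_L$, the coordinates of $v$ are independent, with standard deviations $\lambda_i^{(1-\beta)/2}/(\lambda_i+d)$. On the two bands these are comparable to
\[
\varsigma=\mu^{(1-\beta)/2}/(\mu+d).
\]
Condition on the coordinates outside the bands. Then $Zv=x+\Gamma\mathbf{g}$, where $x$ is fixed, $\mathbf{g}$ is a standard normal vector, and $\Gamma$ is a linear map into $(V_L,|\cdot|_*)$. We have $\|\Gamma\|\le C\varsigma$. By \eqref{bessel} and \eqref{hs}, the Hilbert--Schmidt norm satisfies $\|\Gamma\|_{\rm HS}^2\ge c\varsigma^2M$. For $t=1/(2\|\Gamma\|^2)$, a Gaussian integration gives
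\[
\mathbb{E}\exp\big(-t|x+\Gamma\mathbf{g}|_*^2\big)\le\det(I+2t\Gamma^*\Gamma)^{-1/2}\le\exp\big(-t\|\Gamma\|_{\rm HS}^2/2\big).
\]
Markov's inequality then yields constants $c_1,c>0$ with
\begin{equation}\label{small}
\mathbb{P}\big(|Zv|_*\le c_1\varsigma\sqrt M\big)\le e^{-cM}.
\end{equation}

\emph{Step 4: all polynomials at once.} Since $(\mu+d)/(\lambda_i+d)\le C\mu$ and $(\mu/\lambda_i)^s\le C\mu$,
\[
\mathbb{E}\big(|v|_*^2+|Wv|_*^2\big)\le C\varsigma^2\mu^{\beta+1}\sum_i\lambda_i^{1-\beta}\le\varsigma^2M^C.
\]
The last step uses \eqref{weyl}. In case (b) the sum is bounded, and in case (a) the numbers $N$ and $M$ are comparable. Every centered Gaussian vector $x$ satisfies $\mathbb{P}(|x|^2>M\,\mathbb{E}|x|^2)\le2e^{-M/4}$. So there is $C_1\ge1$ such that, with probability at least $1-2e^{-M/4}$,
\begin{equation}\label{size}
|v|_*+|Wv|_*\le\varsigma M^{C_1}.
\end{equation}

Take $\varepsilon=M^{-C_1}$. The family in Lemma~\ref{lem:net} is deterministic, and for $m\le M$ it has at most $\exp(Cm\log M)$ members. Let $m\le c_2M/\log M$, with $c_2$ small. By a union bound, with probability at least $1-e^{-cM}$, the estimate \eqref{size} holds and the event in \eqref{small} fails for every pair.

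Assume that this happens, and let $q$ be any polynomial of degree at most $m$. Put $\vartheta_q=\arctan q$ and select the pair for $q$. The operator $(1_\G\cos\vartheta_q)(T)$ is a contraction in $|\cdot|_*$, and $q\cos\vartheta_q=\sin\vartheta_q$. Hence
\begin{align*}
|Wv-q(T)v|_*&\ge\big|1_\G(T)\big(\cos\vartheta_q(T)\,W-\sin\vartheta_q(T)\big)v\big|_*\\
&\ge|Zv|_*-\varepsilon\big(|Wv|_*+|v|_*\big)\ge\varsigma\big(c_1\sqrt M-1\big).
\end{align*}
The number $\mu$ is comparable to $M^{2/n}$. By \eqref{poly} and \eqref{equiv}, for large $M$,
\[
\dist_a(u_L,\Hm)\ge c\,w(\mu)\,\varsigma\sqrt M=c\,\mu^{(1-\beta)/2-s}\sqrt M\ge c\,M^{-r/n}.
\]

In case (a), \eqref{weyl} gives $\mathbb{E}\|u_L\|_a^2=\sum_i\lambda_i^{1-2s}\le CN^{-2r/n}$, where we use $2(2s-1)<n$. As the spaces $\Hm$ are nested, (a) follows. In case (b), choose $j$ so that $2^{nj}$ is comparable to a sufficiently large multiple of $m\log m$. The assumption on $N$ ensures $j\le L-i_0$, and $e^{-cM}\le e^{-m}$ for large $m$.
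\end{proof}

\begin{remark}
By \eqref{weyl}, the first $m$ eigenvectors of $A_L$ give a root mean square error $O(m^{-r/n})$ when $r>0$. In case (b), the multigrid directions therefore gain at most a logarithmic factor over the rate of a basis that ignores $f_L$. The exact inverse multiplies that order by $n+1$.
\end{remark}

\section{Conclusions}\label{sec:con}
Uniform spectral equivalence to $A_L^{-1}$ is enough for solving one system quickly, but it is not enough for building a good reduced basis from that solve. For the Gauss--Seidel V-cycle, the RCGBM stagnates for generic data on the Kuhn cube. On general uniformly refined meshes, it converges much more slowly than its exact version for the Gaussian data considered here.

Our constants are small, so the results do not rule out moderate accuracy from a few directions. We have not treated algebraic multigrid, other smoothers, cycles built for a shifted operator, or rounding errors. We also do not claim that Theorem~\ref{thm:random}(b) is sharp. It remains open whether the error for generic data has a positive floor on meshes without symmetry, when $L\to\infty$ before $m\to\infty$.

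\appendix
\section{The counting lemma and the constant $\gamma_0$}
The first proof counts sign patterns, as is usual in empirical process theory (cf.~\cite{Pol84}).

\begin{proof}[Proof of Lemma~\ref{lem:net}]
Put $l=\lceil9m/\varepsilon^2\rceil$. Using quantiles, choose at most $l+1$ \emph{knots} whose convex hull contains the support of $\varrho$, such that each open gap between consecutive knots has mass at most $1/l$. Consider the levels $\tan(i\varepsilon)$ for integers $i$ with $|i|\varepsilon<\pi/2$. There are at most $4/\varepsilon$ of them. The \emph{type} of a real number is the list of the signs of its differences from these levels. Two numbers of the same type have arctangents within $\varepsilon$ of each other.

The \emph{record} of $q$ consists of the types of its values at the knots, together with the set of gaps that contain a zero of $q'$. For constant $q$ we take this set to be empty. A collection of $P$ affine functions on $\mathbb{R}^{m+1}$ has at most $(2P+1)^{m+1}$ sign patterns, and here $P\le4(l+1)/\varepsilon$. There are at most $(l+1)^m$ possible sets of gaps. Hence there are at most $(m/\varepsilon)^{Cm}$ records.

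For each record, let $\vartheta$ be the arctangent of one polynomial with that record. Let $\G$ consist of the knots and of the unrecorded gaps whose two endpoints have the same type. On such a gap, every polynomial with this record is monotone and so has that type throughout. Thus $|\arctan q-\vartheta|\le\varepsilon$ on $\G$.

If the endpoint types of a gap differ, then $q$ is nonconstant and attains a level on the closure of the gap. This happens for at most $8m/\varepsilon$ gaps. In total at most $9m/\varepsilon$ gaps are omitted, and their mass is at most $\varepsilon$.
\end{proof}

On the cube, the stiffness matrix is a multiple of the seven-point stencil. Hence $b=3$ and
\[
|\sigma(\theta)|^2=\frac{5+4\cos\theta}{17-8\cos\theta},\qquad|\sigma(\pi)|^2=\frac1{25}.
\]
The following values are rounded down.
\[
\begin{array}{c|cccc|ccccc}
\theta/\pi&1/2&1/4&1/8&1/16&3/2&3/4&3/8&3/16&3/32\\\hline
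|\sigma|^2&0.294&0.690&0.904&0.974&0.294&0.0958&0.468&0.804&0.944
\end{array}
\]
By \eqref{symbol}, the product of $|\sigma|^2$ over the remaining angles in \eqref{gamma0} is at least
\[
1-\tfrac89\big((\pi/32)^2+(3\pi/64)^2\big)>0.97.
\]
The full product of squares therefore exceeds $0.00173$. For $\nu=1$, this gives
\[
\gamma_0>\frac{4}{3\pi^2}\cdot\frac{24}{25}\cdot\sqrt{0.00173}>0.0053.
\]

\end{document}
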